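\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,top=3cm,bottom=3cm,right=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\let\phi\varphi

\newtheorem*{thmLM}{Theorem LM}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Risk aversion, taxes and uniqueness]{Risk aversion and uniqueness of equilibrium under taxation: the role of the number of consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Loi and Matta proved that a two-good exchange economy with $c$ impatience types and a common HARA Bernoulli utility has a unique equilibrium if $1<\gamma\leq \frac{c}{c-1}$. We ask what this bound measures. Consider $c$ consumers with the same constant relative risk aversion $\gamma$, any number $\ell$ of goods, and any utility weights and endowments. We show that equilibrium is unique under every system of consumer-specific ad valorem taxes and lump-sum transfers of their revenue, with no cap on the rates, if and only if $\frac{c-2}{c-1}\leq\gamma\leq\frac{c}{c-1}$. When all revenue is pooled in a single budget, we obtain an explicit bound on $\gamma$ that is best possible if $c\leq \ell+2$ or $c\geq 2\ell$. For two goods it is $\max\{\frac{c}{c-1},\frac43\}$. Finally, for two goods we compute the largest number of equilibria that unrestricted taxes can produce. It is exactly the number allowed by Descartes' rule of signs.
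\end{abstract}

\maketitle

\section{Introduction and statements of the main results}

A model can be used to compare two policies only if it makes a definite prediction under each of them. It is therefore useful to know which conditions for uniqueness of equilibrium survive a change of policy. Loi and Matta \cite{lm} found a condition of an unusual kind, in which the admissible risk aversion depends on the number of consumers. They work with the HARA Bernoulli utility
\begin{equation}\label{uH}
u_H(x)=\frac{\gamma}{1-\gamma}\Big(b+\frac a\gamma x\Big)^{1-\gamma},\qquad \gamma>0,\ \gamma\neq1,\ a>0,\ b\geq0,
\end{equation}
which has constant relative risk aversion (CRRA) when $b=0$. Their result is the following.

\begin{thmLM}
In an exchange economy with two goods and $c\geq2$ types, let type $i$ have utility $u_H(x_1)+\beta_iu_H(x_2)$. If $1<\gamma\leq\frac{c}{c-1}$, then equilibrium is unique, whatever the endowments and the patience parameters $\beta_i>0$.
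\end{thmLM}

The number $\frac{c}{c-1}$ comes from Descartes' rule of signs. It is the last value of $\gamma$ for which a polynomial attached to excess demand is forced to have a single change of sign. One may suspect that it is an accident of the proof, since for $c\geq3$ it is not optimal in the setting of Theorem LM (see Remark \ref{notax}). In this paper we ask whether there is an economic property of which $\frac{c}{c-1}$ is the exact threshold. For CRRA preferences there is one: uniqueness under every tax policy.

More precisely, we consider $c\geq2$ consumers (or types) and $\ell\geq2$ goods. Consumer $i$ has an endowment $e_i\in\R^\ell_+\setminus\{0\}$, and total resources $r_l=\sum_ie_{il}$ are positive. His preferences on $\R^\ell_+$ are represented by
\[
U_i(x_i)=\sum_{l=1}^\ell\beta_{il}\,u_i(x_{il}),\qquad \beta_{il}>0.
\]
Here $u_i$ is $C^2$ on $(0,\infty)$, satisfies $u_i'>0>u_i''$, and is extended to $0$ by its limit. We write $R_i(x)=-xu_i''(x)/u_i'(x)$ for relative risk aversion. Logarithmic utility counts as CRRA with coefficient $1$.

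A \emph{tax system} is an array of numbers $\tau_{il}^j\geq0$. When consumer $i$ buys a unit of good $l$ at the market price $p_l$, he also pays a tax $\tau_{il}^jp_l$ that is handed, as a lump sum, to consumer $j$. The case $j=i$ is allowed. His total tax rate on good $l$ is $\tau_{il}=\sum_j\tau^j_{il}$. An \emph{equilibrium} is a pair $(p,x)$, with $p\gg0$ and $\sum_ix_{il}=r_l$ for all $l$, such that each $x_i$ maximizes $U_i$ at the prices $(1+\tau_{il})p_l$ and the income
\begin{equation}\label{income}
w_i=p\cdot e_i+\sum_{j,l}\tau^i_{jl}\,p_l\,x_{jl},
\end{equation}
which the consumer takes as given. Proportional price vectors are identified. We call an economy \emph{tax-proof} if it has exactly one equilibrium under every tax system.

Our main result is the following. We write $s^\pm=\max\{\pm s,0\}$.

\begin{theorem}\label{main}
Fix $c,\ell\geq2$, the weights $\beta_{il}$ and the endowments.
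\begin{enumerate}
\item If all consumers are CRRA with the same coefficient $\gamma>0$, the economy is tax-proof if and only if
\begin{equation}\label{range}
\frac{c-2}{c-1}\leq\gamma\leq\frac{c}{c-1}.
\end{equation}
\item If consumers are CRRA with coefficients $\gamma_1\geq\dots\geq\gamma_c>0$, and $\kappa_i:=1-1/\gamma_i$, the economy is tax-proof if and only if
\begin{equation}\label{hetero}
\kappa_1^++\kappa_2^++\sum_{i=3}^c|\kappa_i|\leq1.
\end{equation}
When \eqref{hetero} fails, any two non-proportional positive price vectors are both equilibrium prices under a suitable tax system.
\item If $1\leq R_i(x)\leq\frac{c}{c-1}$ for all $i$ and $x>0$, the economy is tax-proof.
\item If $c\geq3$ and all consumers have the utility \eqref{uH} with $b>0$, the economy is not tax-proof, whatever $\gamma$ is.
\end{enumerate}
\end{theorem}

Thus the CRRA case of Theorem LM extends to any number of goods and to arbitrary taxes, and in this form its bound cannot be improved for any economy. The criterion does not involve weights or endowments, so identical tastes, identical endowments and sorting conditions are of no help. The interval \eqref{range} is symmetric about $1$: with three or more consumers, too much substitutability also allows taxes to destroy uniqueness.

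The tax systems that produce multiplicity in Theorem \ref{main} may have very high rates, and they earmark particular taxes for particular recipients. In the usual tax model \cite{shwh} there is no earmarking. We say that a tax system has a \emph{single budget} if $\tau^j_{il}=\theta_j\tau_{il}$ for fixed shares $\theta_j\geq0$ adding up to one. To describe this case, set $\Gamma_2=2$ and, for $c\geq3$, let $\Gamma_c$ be the root in $(1,2)$ of
\begin{equation}\label{Gamma}
(2-\gamma)^{\lfloor c/2\rfloor-1}+(2-\gamma)^{\lceil c/2\rceil-1}=\gamma .
\end{equation}
Let $\Lambda_\ell$ be the root in $(1,2)$ of
\begin{equation}\label{Lambda}
\Big(\frac2\gamma-1\Big)^{\lfloor \ell/2\rfloor}+\Big(\frac2\gamma-1\Big)^{\lceil \ell/2\rceil}=1.
\end{equation}
Both roots exist and are unique by monotonicity.

\begin{theorem}\label{main2}
Consider $c\geq2$ consumers and $\ell\geq2$ goods.
\begin{enumerate}
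\item Suppose that $1\leq R_i(x)\leq\max\{\Gamma_c,\Lambda_\ell\}$ for all $i$ and $x>0$, or that all consumers are CRRA with coefficients at most $1$. Then equilibrium is unique under every tax system with a single budget.
\item Suppose that $c\leq\ell+2$ and $\gamma>\Gamma_c$, or that $c\geq2\ell$ and $\gamma>\Lambda_\ell$. Then some economy with common CRRA coefficient $\gamma$ has more than one equilibrium under some tax system with a single budget.
\end{enumerate}
\end{theorem}

One has $\Gamma_c=\frac{c}{c-1}$ for $c\leq4$, while $\Gamma_5=3-\sqrt3$, $\Lambda_2=\frac43$ and $\Lambda_3=\sqrt5-1$. Moreover $c(\Gamma_c-1)\to2\log2$ and $\ell(\Lambda_\ell-1)\to\log2$. So pooling the revenue gives a bound that is independent of the number of consumers when the number of goods is fixed. When $\ell\geq c-2$, it enlarges the admissible range above $1$ only by a factor tending to $2\log2$.

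The idea of the proofs is the following. The payments made in an equilibrium form a circulation on a graph whose vertices are the consumers and the goods. Given two equilibria, we look at the logarithmic change of each payment. The changes in the payments of one CRRA consumer span an interval, whose length is the fraction $|1-1/\gamma|$ of the spread of the price changes. Conservation of money forces these $c$ intervals to cover the whole spread, with room to spare. For $\gamma>1$ this requires $c(1-1/\gamma)>1$. Conversely, intervals that overlap can always be supported by taxes.

The same graph shows that, once taxes are allowed, the polynomial method of \cite{lm} loses nothing. In Theorem \ref{main3} we prove that, in any two-good economy with a common CRRA coefficient $\gamma\neq1$, every equation with the sign pattern found in \cite{lm} is the equilibrium equation of some tax system. This gives the maximal number of equilibria.

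For untaxed economies we refer to the survey \cite{towa24}. Uniqueness is obtained from restrictions on endowments and tastes in \cite{gewa,won,lm24}, and recently in \cite{lm26} and \cite{cawa}. For economies with taxes, Foster and Sonnenschein \cite{foso} observed that uniqueness requires strong conditions even with one consumer. Kehoe \cite{ke} applied index theory to tax models, Whalley and Zhang \cite{whzh} gave numerical examples in which taxes create multiple equilibria, and Codenotti, Rademacher and Varadarajan \cite{crv} studied computation in the presence of such multiplicity. So the fact that taxes can destroy uniqueness is well known. What we have not found in this literature is an exact threshold in the number of consumers or goods.

The closest mathematical antecedent lies outside economics. O'Cinneide \cite{oc} and Owen and Horowitz \cite{owho} bound the logarithmic sensitivity of the stationary law of a Markov chain by a number of states. The latter authors use the Markov chain tree theorem and note that birth-and-death chains approach their bound. The sufficiency of \eqref{range} is an instance of the same principle, and we use both devices in Section \ref{twosec}.

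We do not determine the exact single-budget threshold for $\ell+2<c<2\ell$, and we do not study caps on tax rates.

Section \ref{gensec} introduces the payment graph and proves Theorem \ref{main}. Section \ref{budsec} proves Theorem \ref{main2}. Section \ref{twosec} treats two goods and ends with an explicit example.

\section{Arbitrary tax systems}\label{gensec}

We first record the standard facts that reduce uniqueness to a statement about prices.

\begin{lemma}\label{exist}
If every $R_i$ is bounded below by a positive constant, then under every tax system an equilibrium exists. Each equilibrium has $x\gg0$ and is determined by its price vector.
\end{lemma}

\begin{proof}
We have $u_i'(0+)=\infty$, so demands at positive incomes are interior. They are continuous and, by separability, increasing in income. Fix $p\gg0$ and insert the demands $x_{jl}(p,w_j)$ into the right side of \eqref{income}. With $\bar\tau=\max\tau_{il}$, a change $\Delta w$ of incomes changes this vector, in the sum norm, by at most
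\[
\sum_{j,l}\tau_{jl}p_l|\Delta x_{jl}|\leq\frac{\bar\tau}{1+\bar\tau}\sum_j|\Delta w_j|.
\]
Hence \eqref{income} has a unique solution $w(p)$, continuous in $p$. The resulting excess demand is continuous, homogeneous of degree zero and bounded below, and it satisfies Walras' law. If $p$ tends to a nonzero boundary point, some income $w_i\geq p\cdot e_i$ stays away from zero, so the largest component of excess demand tends to infinity. A function with these five properties has a zero \cite[Proposition 17.C.1]{mwg}.
\end{proof}

The \emph{payment graph} has the consumers and the goods as vertices. In an interior equilibrium its edges carry the following payments:
\[
l\to i:\ p_le_{il},\qquad i\to l:\ p_lx_{il},\qquad i\to j\ \text{(one edge for each $l$)}:\ \tau^j_{il}p_lx_{il}.
\]
Edges with $e_{il}=0$ or $\tau^j_{il}=0$ are omitted. The graph is strongly connected, because every consumer buys every good and owns some good, and every good has an owner. Market clearing and the budget equalities say precisely that the payments form a \emph{circulation}: at each vertex, inflow equals outflow.

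We denote the tail and the head of an edge $E$ by $E^-$ and $E^+$.

\begin{proposition}\label{near}
Let $f,f'$ be positive circulations on a finite directed multigraph, and let $\phi_E=\log(f'_E/f_E)$. Suppose that a real function $H$ on the vertices satisfies
\begin{equation}\label{closer}
|\phi_E-H(E^-)|\leq|\phi_E-H(E^+)|\qquad\text{for every edge }E.
\end{equation}
Then equality holds for every edge.
\end{proposition}

\begin{proof}
For $s\in\R$ put
\[
F_E(s)=f'_E\exp(-s/2)+f_E\exp(s/2)=2\sqrt{f_Ef'_E}\,\cosh\frac{\phi_E-s}{2}.
\]
Since $f$ and $f'$ are circulations, the first expression gives $\sum_EF_E(H(E^-))=\sum_EF_E(H(E^+))$. By the second, $F_E(s)$ is strictly increasing in $|\phi_E-s|$.
\end{proof}

Now let $(p,x)$ and $(p',x')$ be interior equilibria under the same tax system, with $p$ and $p'$ not proportional. The first-order conditions read $\beta_{il}u_i'(x_{il})=\lambda_i(1+\tau_{il})p_l$, and likewise with primes. Set
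\[
v_l=\log\frac{p'_l}{p_l},\qquad \mu_i=\log\frac{\lambda_i}{\lambda'_i},\qquad \phi_{il}=\log\frac{p'_lx'_{il}}{p_lx_{il}},\qquad I_i=\big[\min_l\phi_{il},\ \max_l\phi_{il}\big].
\]
We call $v_l$ and $\mu_i$ the \emph{levels} of good $l$ and of consumer $i$. An edge leaving good $l$ has $\phi_E=v_l$. An edge leaving consumer $i$ and associated with good $l$ has $\phi_E=\phi_{il}$. The tax rates cancel from the ratio of the first-order conditions:
\begin{equation}\label{foc}
u_i'(x'_{il})=u_i'(x_{il})\exp(v_l-\mu_i).
\end{equation}
Applying the mean value theorem to $\log u_i'$ as a function of $\log x$, we get
\begin{equation}\label{phi}
\phi_{il}=(1-\kappa_{il})\mu_i+\kappa_{il}v_l,\qquad \kappa_{il}=1-\frac1{R_i(\xi_{il})}\quad\text{for some }\xi_{il}>0.
\end{equation}

By \eqref{foc}, $x'_{il}-x_{il}$ has the sign of $\mu_i-v_l$. It follows that
\begin{equation}\label{outside}
\max_i\mu_i>\max_lv_l,\qquad\min_i\mu_i<\min_lv_l.
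\end{equation}
Indeed, if the first inequality failed, nobody would increase his consumption of a good of maximal level. Market clearing would give $\mu_i=\max_lv_l$ for all $i$, and then everybody would consume more of a good of minimal level, which is impossible. The second inequality is symmetric.

Formula \eqref{phi} and the conclusion of Proposition \ref{near} remain true if one invertible affine map of $\R$ is applied to all the numbers $v_l,\mu_i,\phi_E$. We say that these numbers are \emph{normalized} when they have been transformed in this way so that $\min v_l=0$ and $\max v_l=1$.

Theorem \ref{main} rests on two lemmas, the second of which is almost a converse of the first.

\begin{lemma}\label{cover}
The union of the $I_i$ is an interval containing every $v_l$.
\end{lemma}

\begin{proof}
Suppose that the union has a gap, and choose $s$ in it, different from all the $v_l$. At each vertex, the values $\phi_E$ on the outgoing edges are all above $s$ or all below $s$. Set $H=s+1$ or $H=s-1$ accordingly. Then \eqref{closer} holds. Both values of $H$ occur, so some edge joins vertices with different values, and there \eqref{closer} is strict. This contradicts Proposition \ref{near}. Finally, market clearing gives $\min_i\phi_{il}\leq v_l\leq\max_i\phi_{il}$.
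\end{proof}

\begin{lemma}\label{implement}
Let $p,p'\gg0$, and let $x,x'\gg0$ be allocations of the total resources. Define $v_l$, $\phi_{il}$ and $I_i$ as above, and suppose that \eqref{foc} holds for some numbers $\mu_i$. Link two consumers if the interval of one meets the interior of the interval of the other. If these links connect all consumers, then $(p,x)$ and $(p',x')$ are both equilibria under some tax system.
\end{lemma}

\begin{proof}
Let $C_i\subset\R^2$ be the convex cone generated by the vectors $(p_lx_{il},p'_lx'_{il})$, $l=1,\dots,\ell$. It is the union of the rays whose slope has its logarithm in $I_i$. It is also the set of pairs of amounts that $i$ can be made to pay to $j$, in the two states, by a choice of the rates $\tau^j_{il}$. If $i$ and $j$ are linked, one of $C_i,C_j$ contains an interior point of the other, so $C_i-C_j=\R^2$. Hence any pair of net transfers between $i$ and $j$ can be arranged.

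The budget of consumer $i$ balances in both states when his net receipts from the others are $\big(p\cdot(x_i-e_i),\,p'\cdot(x'_i-e_i)\big)$. These vectors add up to zero. So they can be produced by transfers along a spanning tree of links, working inwards from the leaves. This fixes $\tau^j_{il}$ for $j\neq i$.

Next choose $\lambda_i>0$ so small that
\[
\tau^i_{il}:=\frac{\beta_{il}u_i'(x_{il})}{\lambda_ip_l}-1-\sum_{j\neq i}\tau^j_{il}\geq0\qquad\text{for all }l.
\]
These taxes return to their payer and leave the budgets balanced. The first-order conditions now hold at $(p,x)$. By \eqref{foc} they also hold at $(p',x')$, with multipliers $\lambda_i\exp(-\mu_i)$. They are sufficient by concavity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with (2). Condition \eqref{hetero} fails if and only if
\begin{equation}\label{fails}
\sum_i|\kappa_i|>1+\kappa_1^-+\kappa_2^-.
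\end{equation}
In normalized terms, \eqref{phi} gives
\[
I_i=\big[(1-\kappa_i)\mu_i-\kappa_i^-,\ (1-\kappa_i)\mu_i+\kappa_i^+\big].
\]
Thus $I_i$ has length $|\kappa_i|$, and
\begin{equation}\label{ends}
\mu_i>1\iff\max I_i>1+\kappa_i^-,\qquad \mu_i<0\iff\min I_i<-\kappa_i^-.
\end{equation}

Suppose that the economy is not tax-proof. By Lemma \ref{exist}, some tax system has two interior equilibria with non-proportional prices. By \eqref{outside} there are consumers $j\neq k$ with $\mu_j>1$ and $\mu_k<0$. Lemma \ref{cover} and \eqref{ends} give $\sum_i|\kappa_i|>1+\kappa_j^-+\kappa_k^-$. Since $\kappa_1^-$ and $\kappa_2^-$ are the two smallest of the $\kappa_i^-$, we obtain \eqref{fails}.

Conversely, assume \eqref{fails}, take non-proportional $p,p'\gg0$, and normalize the $v_l$. By choosing $\mu_i$ we can translate $I_i$ to any position. Lay the intervals of positive length in a row, with small overlaps, so that their interiors cover $[-\kappa_2^-,1+\kappa_1^-]$. Put $I_2$ first and $I_1$ last whenever they have positive length. Place each interval of length zero in the interior of another one, to the right of $1$ if it is $I_1$ and to the left of $0$ if it is $I_2$. The links then connect all consumers, and $\mu_1>1$, $\mu_2<0$ by \eqref{ends}.

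Undo the normalization. For each $l$, the factors $\exp((\mu_i-v_l)/\gamma_i)$ include one larger than $1$ and one smaller than $1$. So there are $x_{il}>0$ such that both $x_{il}$ and $x'_{il}:=x_{il}\exp((\mu_i-v_l)/\gamma_i)$ add up over $i$ to $r_l$. Equation \eqref{foc} holds, and Lemma \ref{implement} completes the proof of (2).

For a common coefficient, \eqref{hetero} reads $c(1-1/\gamma)\leq1$ if $\gamma\geq1$, and $(c-2)(1/\gamma-1)\leq1$ if $\gamma<1$. This is (1).

To prove (3), suppose that there are two equilibria, normalize, and put $\kappa=1/c$. Since $0\leq\kappa_{il}\leq\kappa$, the interval $I_i$ lies in the convex hull of $\mu_i$ and
\[
J_i=[(1-\kappa)\mu_i,\ (1-\kappa)\mu_i+\kappa].
\]
If $0\leq\mu_i\leq1$, then $\mu_i\in J_i$. If $\mu_i>1$, then $1<\max J_i<\mu_i$. If $\mu_i<0$, then $\mu_i<\min J_i<0$. In every case $I_i\cap[0,1]\subset J_i$. By Lemma \ref{cover}, the $c$ intervals $J_i$ cover $[0,1]$. But each has length $1/c$, and by \eqref{outside} one of them is not contained in $[0,1]$. This is impossible.

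To prove (4), put $h=\gamma b/a>0$, $m_i=\exp(\mu_i/\gamma)$ and $n_l=\exp(v_l/\gamma)$. Then \eqref{foc} becomes
\[
x'_{il}+h=(x_{il}+h)\,m_i/n_l,
\]
which we use to define $x'$ from $x$. For small $\eta,\rho>0$ take
\[
m_1=1+\eta,\quad m_2=1-\eta,\quad n_1=1+\eta^2,\quad n_2=1-\eta^2,
\]
and let all other $m_i$ and $n_l$ equal $1$. Let $p_l=1$ and $p'_l=n_l^\gamma$. Choose $x_{31}$ so that $x'_{31}=\rho$, set $x_{32}=\rho$, and set $x_{il}=r_l/c$ for the remaining pairs with $i\geq3$. Determine $x_{1l}$ and $x_{2l}$ from
\[
\sum_ix_{il}=r_l,\qquad \eta\,(x_{1l}-x_{2l})=(n_l-1)(r_l+ch).
\]
Given the first equation, the second says that $\sum_ix'_{il}=r_l$.

As $\eta,\rho\to0$, all entries of $x$ and $x'$ other than those with indices $(3,1)$ and $(3,2)$ have positive limits. Fix a small $\eta$ and let $\rho\to0$. Then $x_{31}\to h\eta^2>0$ and $x'_{32}\to h\eta^2/(1-\eta^2)>0$. Hence $\phi_{31}\to-\infty$ and $\phi_{32}\to+\infty$, while the other $\phi_{il}$ stay bounded. For small $\rho$ the interior of $I_3$ contains all the other intervals, and Lemma \ref{implement} applies.
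\end{proof}

\section{The case of a single budget}\label{budsec}

With a single budget we route the taxes through a new vertex $G$. The edges between consumers are replaced by edges $i\to G$, one for each good $l$, carrying $\tau_{il}p_lx_{il}$, and by edges $G\to j$ carrying the share $\theta_j$ of total revenue. Payments again form a circulation. Given two equilibria, all edges leaving $G$ have the same value $\phi_E=g$, which we call the level of $G$ and normalize together with the others. If there are no taxes, $G$ is isolated and $g$ is arbitrary.

For $\gamma>1$ we use the notation
\[
\eps=\frac1\gamma,\qquad\kappa=1-\eps,\qquad y=(2-\gamma)^+,\qquad z=\eps y.
\]
If $\gamma<2$, then $z=2\eps-1=1-2\kappa$ and $0<z<y<\eps$. The next lemma says that neither the consumers nor the goods can leave a wide gap between $g$ and $1$.

\begin{lemma}\label{gap}
Let $1<\gamma<2$ and $1\leq R_i\leq\gamma$ for all $i$. Consider the normalized levels of two distinct equilibria under a single budget, and let $0<t\leq1$.
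\begin{itemize}
\item[(a)] If $g\leq\eps t$, then some $\mu_i$ lies in $(yt,t)$.
\item[(b)] If $g\leq zt$, then some $v_l$ lies in $(zt,t)$.
\end{itemize}
The same holds after the reflection $s\mapsto1-s$ of all levels.
\end{lemma}

\begin{proof}
Call a consumer or a good \emph{low}, \emph{middle} or \emph{high} according as its level lies in $(-\infty,yt]$, $(yt,t)$ or $[t,\infty)$. Call $G$ low. Suppose that (a) or (b) fails. Then there are no middle consumers or no middle goods, respectively, so no edge joins two middle vertices. Define
\[
H=\begin{cases}
zt&\text{at a low vertex},\\
2\eps\mu_i-zt&\text{at a middle consumer }i,\\
zt+2\kappa v_l&\text{at a middle good }l,\\
\text{its level}&\text{at a high vertex}.
\end{cases}
\]
At middle vertices $zt<H<t$. Moreover
\begin{align}
2\eps\mu_i&\leq H(i)+zt&&\text{if $i$ is low or middle},\label{h1}\\
2\eps\mu_i&\geq H(i)+zt&&\text{if $i$ is middle or high},\label{h2}\\
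zt+2\kappa v_l&\leq H(l)&&\text{if $l$ is middle or high}.\label{h3}
\end{align}
By \eqref{phi}, $\phi_{il}$ lies between $\mu_i$ and $\eps\mu_i+\kappa v_l$.

We verify \eqref{closer}. It requires $2\phi_E\leq H(E^-)+H(E^+)$ if $H$ increases along $E$, the reverse inequality if $H$ decreases, and nothing otherwise. Consider first an edge leaving a consumer $i$ and associated with a good $l$.
\begin{itemize}
\item If both ends are high, $\phi_{il}$ is at least as close to $\mu_i$ as to $v_l$, because $\kappa<\frac12$.
\item Suppose that $H$ increases and $i$ is not high. Then the head is $l$, it is not low, and $\mu_i<v_l$. By \eqref{h1} and \eqref{h3},
\begin{equation}\label{up}
2\phi_{il}\leq2\eps\mu_i+2\kappa v_l\leq H(i)+H(l).
\end{equation}
\item Suppose that $H$ decreases and the head is low. Then $i$ is not low and $\mu_i>0$. By \eqref{h2}, $2\phi_{il}\geq2\eps\mu_i\geq H(i)+zt$.
\item Suppose that $H$ decreases and the head is the middle good $l$. Then $i$ is high and $\mu_i>v_l$. By \eqref{h2}, $2\phi_{il}\geq2\eps\mu_i+2\kappa v_l\geq H(i)+H(l)$.
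\end{itemize}
Consider next an edge entering a consumer.
\begin{itemize}
\item If its tail is a high good, then $\phi_E=H(E^-)$.
\item If its tail is a middle good $l$, then $\phi_E=v_l<H(l)$, which settles the case where $H$ increases. If $H$ decreases, the consumer is low and $2v_l-H(l)-zt=2\eps(v_l-yt)>0$.
\item Suppose that its tail is low and $H$ increases. If (a) fails, the consumer is high and $2\phi_E\leq2\eps t=zt+t$. If (b) fails, then $\phi_E\leq zt=H(E^-)$.
\end{itemize}
So \eqref{closer} holds on every edge. By \eqref{outside} some consumer has $\mu_i<0$. For him \eqref{h1} is strict, and therefore so is \eqref{up} on the edge to a good of level $1$. This contradicts Proposition \ref{near}. The reflected levels are again normalized, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
(1) By Lemma \ref{exist} it is enough to exclude two equilibria with non-proportional prices. Suppose that they exist, and normalize.

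Let all consumers be CRRA with coefficients at most $1$. If $g\leq1$, take a consumer with $\mu_i>1$. By \eqref{phi} he has $\phi_E\geq\mu_i>1$ on all outgoing edges, whereas $\phi_E\leq1$ on all incoming edges. His budget cannot balance in both equilibria. If $g>1$, a consumer with $\mu_i<0$ gives the opposite imbalance.

Now let $1\leq R_i\leq\gamma=\Gamma_c$. For $c=2$ use Theorem \ref{main}(3), so assume $c\geq3$. By \eqref{Gamma} and convexity,
\[
y^n+y^{n'}\geq\gamma\qquad\text{for all integers }n,n'\geq0\text{ with }n+n'\leq c-2.
\]
For such a pair, either $g\leq\eps y^n$ or $1-g\leq\eps y^{n'}$. In the first case Lemma \ref{gap}(a) gives a consumer with level in $(y^{n+1},y^n)$, and we increase $n$ by one. Otherwise it gives one with level in $(1-y^{n'},1-y^{n'+1})$, and we increase $n'$ by one. Starting from $(0,0)$, we can take $c-1$ such steps.

A step lowers $y^n+y^{n'}$ by at most $1-y=\gamma-1$. Hence $y^n+y^{n'}\geq1$ at the end, and the intervals used are pairwise disjoint. We have found $c-1$ consumers with levels in $(0,1)$. By \eqref{outside} there are two more, which is a contradiction.

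Finally let $1\leq R_i\leq\gamma=\Lambda_\ell$. By \eqref{Lambda} and convexity, $z^n+z^{n'}\geq1$ for all integers $n,n'\geq1$ with $n+n'\leq\ell$. If $g\leq z^n$, Lemma \ref{gap}(b) gives a good with level in $(z^n,z^{n-1})$, and we increase $n$. Otherwise $1-g\leq z^{n'}$, we get a good with level in $(1-z^{n'-1},1-z^{n'})$, and we increase $n'$. Goods of the first kind lie above $g$ and goods of the second kind below $g$. Starting from $(1,1)$, we thus find $\ell-1$ distinct goods with levels in $(0,1)$. This is impossible, since two of the $\ell$ goods have levels $0$ and $1$.

(2) We choose the levels first and the economy afterwards. Suppose given numbers $g\in(0,1)$, $v_l\in[0,1]$ and $\mu_i\in\R$, with $0$ and $1$ among the $v_l$. Take the graph with all edges $l\to i$, $G\to i$, $i\to l$ and $i\to G$ (one for each $l$). Assign to them the values $\phi_E=v_l$, $g$, $\phi_{il}$ and $\phi_{il}$ respectively, where $\phi_{il}=\eps\mu_i+\kappa v_l$.

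Assume that there is $f\gg0$ such that both $f_E$ and $f_E\exp(\phi_E)$ are circulations. Let $p=(1,\dots,1)$, read off $e_{il}$, $x_{il}$, $\tau_{il}$ and $\theta_i$ from the payments $f$, and set $\beta_{il}=(1+\tau_{il})x_{il}^\gamma$. Then $(p,x)$ is an equilibrium for CRRA coefficient $\gamma$. So is
\[
p'_l=\exp(v_l),\qquad x'_{il}=x_{il}\exp(\eps(\mu_i-v_l)),
\]
because it satisfies \eqref{foc} and its payments are $f_E\exp(\phi_E)$.

To find $f$ we use Stiemke's theorem \cite{st}: for a real matrix $M$, the system $Mf=0$ has a solution $f\gg0$ unless some linear combination of the rows of $M$ is nonnegative and nonzero. In our case a linear combination of the rows is given by a function $\psi_V(s)=A_V+B_V\exp(s)$ for each vertex $V$, and its entry at the edge $E$ is $\psi_{E^-}(\phi_E)-\psi_{E^+}(\phi_E)$. It therefore suffices to choose levels for which the inequalities
\begin{equation}\label{dual}
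\psi_{E^-}(\phi_E)\geq\psi_{E^+}(\phi_E)\qquad\text{for every edge }E
\end{equation}
force all the $\psi_V$ to coincide.

Assume \eqref{dual}. Subtracting $\psi_G$, we may suppose that $\psi_G=0$. Call $V$ \emph{null} if $\psi_V=0$. A function $A+B\exp(s)$ is constant or strictly monotone, so it vanishes identically if its signs weakly alternate at three distinct points. This has two consequences.
\begin{itemize}
\item A consumer $j$ is null if $\psi_j\leq0$ somewhere in $(\eps\mu_j,\eps\mu_j+\kappa)$. Indeed, the edges $j\to G$ give $\psi_j\geq0$ at both endpoints.
\item A good $l$ is null if $\mu_i<v_l<\mu_j$ for two null consumers $i,j$. Indeed, $\psi_l$ is then $\leq0$, $\geq0$, $\leq0$ at $\phi_{il}<v_l<\phi_{jl}$.
\end{itemize}
We deduce two rules.
\begin{itemize}
\item[(A)] If $G$ or a null good has level $s$, and $s<\mu_j<\gamma s$, then $j$ is null.
\item[(B)] If $i$ is null and $\mu_i<v_l<\mu_j<\mu_i+(\gamma-1)v_l$, then $j$ and $l$ are null.
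\end{itemize}
For (A), note that $\psi_j(s)\leq0$ and $\eps\mu_j<s<\eps\mu_j+\kappa$. For (B), the function $\psi_j-\psi_l$ is $\leq0$ at $v_l$ and $\geq0$ at $\phi_{jl}>v_l$, so it is nondecreasing. Since $\phi_{il}<v_l$, we get
\[
\psi_j(\phi_{il})\leq\psi_l(\phi_{il})\leq\psi_i(\phi_{il})=0.
\]
The hypothesis gives $\eps\mu_j<\phi_{il}<\eps\mu_j+\kappa$. Thus $j$ is null, and then so is $l$. Only monotonicity was used, so the rules also hold after the reflection $s\mapsto1-s$.

Let $c\leq\ell+2$ and $\gamma>\Gamma_c$. Put $n=\lceil c/2\rceil-1$ and $n'=\lfloor c/2\rfloor-1$, so that $y^n+y^{n'}<\gamma$ (with $y^0=1$). Choose $g\in(0,1)$ with $y^n<\gamma g$ and $y^{n'}<\gamma(1-g)$. Then choose $\eta\in(y,1)$ with $g<\eta^n<\gamma g$. For a small $\delta>0$, place
\[
\text{goods at }\eta^k\quad(0\leq k<\max\{n,1\}),\qquad\text{consumers at }\eta^k+\delta\quad(0\leq k\leq n).
\]
The lowest of these consumers is null by (A). Since $\eta>2-\gamma$, the others are null by successive applications of (B). Add the reflection of the same construction, made with $n'$ and $1-g$. Altogether we have used $c$ consumers and $\max\{c-2,2\}\leq\ell$ goods.

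Let $c\geq2\ell$ and $\gamma>\Lambda_\ell$. Put $n=\lceil\ell/2\rceil$ and $n'=\lfloor\ell/2\rfloor$, so that $z^n+z^{n'}<1$. Choose $g$ with $z^n<g$ and $z^{n'}<1-g$, and let $\zeta=g^{1/n}\in(z,1)$. Then choose $\eta$ with $\max\{y,\zeta\}<\eta<\min\{1,\gamma\zeta\}$. For a small $\delta>0$, place
\[
\text{goods at }\zeta^k,\qquad\text{consumers at }\eta\zeta^k\text{ and }\zeta^k+\delta\qquad(0\leq k<n).
\]
Starting from $G$, whose level is $\zeta^n$, and applying (A) and (B) alternately, we see that all of them are null. Add the reflection of the same construction, made with $n'$ and $1-g$. Altogether we have used $\ell$ goods and $2\ell\leq c$ consumers.

In both cases, give each remaining consumer or good the level of one already placed. All consumers are null by the same rules. One of them has level above $1$ and one has level below $0$, so all goods are null as well.
\end{proof}

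\section{The case of two goods}\label{twosec}

We now return to the setting of Theorem LM, with $\ell=2$ and a common CRRA coefficient $\gamma$. Since $\Lambda_2=\frac43$, and $\Gamma_c=\frac c{c-1}$ for $c\leq4$, Theorem \ref{main2} gives the following.

\begin{corollary}
Every two-good economy with $c$ consumers and common CRRA coefficient $\gamma$ has a unique equilibrium under every single-budget tax system if and only if $\gamma\leq\max\{\frac{c}{c-1},\frac43\}$.
\end{corollary}

For arbitrary tax systems we can describe all possible equilibrium equations. Let $\gamma\neq1$, write the prices as $(p,1)$, and set
\[
q=p^{1-1/\gamma},\qquad\alpha=\frac1{\gamma-1},
\]
so that $p=q^{1+\alpha}$. Consider the functions
\begin{equation}\label{P}
P(q)=\sum_{k=0}^{c-1}A_kq^k-q^\alpha\sum_{k=0}^{c-1}B_kq^k,\qquad A_k>0,\ B_k>0.
\end{equation}
Up to a change of variable, this is the form of the polynomial in \cite{lm}; see also \cite[Proposition 2.2]{lm26}.

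\begin{theorem}\label{main3}
Fix a two-good economy with $c\geq2$ consumers and common CRRA coefficient $\gamma\neq1$.
\begin{enumerate}
\item Under every tax system, the equilibrium values of $q$ are the positive zeros of a function of the form \eqref{P}.
\item Conversely, the positive zeros of any function of the form \eqref{P} are exactly the equilibrium values of $q$ under some tax system.
\item The largest number of equilibria over all tax systems is
\[
\begin{cases}
1&\text{if }|\alpha|\geq c-1,\\
2\big(c-\lceil|\alpha|\rceil\big)+1&\text{if }|\alpha|<c-1\text{ and $\alpha$ is not an integer},\\
2\big\lfloor\frac{c-|\alpha|}{2}\big\rfloor+1&\text{if }|\alpha|<c-1\text{ and $\alpha$ is an integer}.
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the Markov chain tree theorem (see, e.g., \cite{sahi}) in the following form. Let a strongly connected directed multigraph have positive edge weights $W_E$. Let $T_V$ be the sum, over the spanning trees directed towards $V$, of the product of their weights. Then $\pi(E^-)W_E$ is a circulation if and only if the vector $(\pi(V))_V$ is proportional to $(T_V)_V$.

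(1) Put $q_1=q$, $q_2=1$ and $\omega_{il}=(\beta_{il}/(1+\tau_{il}))^{1/\gamma}$. The first-order conditions say that $p_lx_{il}=N_i\omega_{il}q_l$ for some $N_i>0$. Give the edges $l\to i$, $i\to l$ and $i\to j$ of the payment graph the weights $e_{il}$, $\omega_{il}q_l$ and $\tau^j_{il}\omega_{il}q_l$. The payments are then $\pi(E^-)W_E$, where $\pi$ equals $p_l$ at good $l$ and $N_i$ at consumer $i$. Writing $T_1,T_2$ for the tree sums of the two goods, we see that $p$ is an equilibrium price if and only if $T_1=pT_2$.

A tree directed towards good $l$ has exactly one edge leaving each consumer, and at least one of these edges enters good $l$. Hence
\[
T_1=q\sum_{k=0}^{c-1}A_kq^k,\qquad T_2=\sum_{k=0}^{c-1}B_kq^k,
\]
with nonnegative coefficients, and $T_1-pT_2=qP(q)$. To see that $A_k>0$, join good $2$ to one of its owners, this owner and $k$ other consumers to good $1$, and the remaining consumers to good $2$. The argument for $B_k$ is symmetric.

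(2) Let $\delta>0$ and $s_{il}>0$. Keep the weights $e_{il}$, and give consumer $i$ only the following outgoing edges:
\begin{itemize}
\item to good $l$, with weight $\delta s_{il}q_l$, for $l=1,2$;
\item to consumer $i+1$, with weight $q$, if $i<c$;
\item to consumer $i-1$, with weight $1$, if $i>1$.
\end{itemize}
Consider a tree directed towards a good, with just one edge from a consumer to a good. This edge goes from some consumer $i$ to the root. The other consumers point towards $i$ along the chain, and the other good is a leaf attached to one of its owners. Therefore
\[
A_{i-1}=\delta\,r_2\,s_{i1}+O(\delta^2),\qquad B_{i-1}=\delta\,r_1\,s_{i2}+O(\delta^2).
\]
The vector $(A,B)/\delta$ is a polynomial function of $(\delta,s)$, and at $\delta=0$ it is a positive diagonal linear function of $s$. By the implicit function theorem, it takes any prescribed positive value for some small $\delta>0$ and some $s\gg0$.

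It remains to produce these weights by taxes. For $\rho>0$ define the total rates $\tau_{il}$ by $\omega_{il}=\rho\delta s_{il}$. They tend to infinity as $\rho\to0$. For small $\rho$ we can thus set
\[
\tau^{i+1}_{i1}=\frac1{\delta s_{i1}}\quad(i<c),\qquad\tau^{i-1}_{i2}=\frac1{\delta s_{i2}}\quad(i>1),
\]
and return the rest of each tax to its payer. Apart from loops, which belong to no tree, the edges leaving consumers now have $\rho$ times the desired weights. So $P$ is only multiplied by $\rho^c$.

(3) Descartes' rule holds for real exponents \cite{ja}: the number of positive zeros, counted with multiplicity, is at most the number of sign changes of the coefficients ordered by exponent. If $\alpha<0$, multiplying $P$ by $-q^{-\alpha}$ replaces $\alpha$ by $|\alpha|$ and exchanges the $A_k$ with the $B_k$. So assume $\alpha>0$.

If $\alpha\geq c-1$, there is one sign change. If $\alpha<c-1$ is not an integer, each of the $c-\lceil\alpha\rceil$ integers in $(\alpha,c-1]$ lies between two consecutive exponents with negative coefficients. This gives $2(c-\lceil\alpha\rceil)+1$ changes. If $\alpha<c-1$ is an integer, the coefficients are positive for the exponents below $\alpha$, negative for those above $c-1$, and arbitrary for the $c-\alpha$ exponents in between. The largest possible number of changes is then the largest odd integer not exceeding $c-\alpha+1$.

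These bounds are attained, by a classical argument (compare \cite{ajs}). Take an admissible pattern of nonzero signs with the maximal number $m$ of changes, and pick one power of $q$ from each of its $m+1$ blocks of equal sign. Some nonzero combination of these powers vanishes at $m$ given distinct positive points. By Descartes' rule its zeros are simple and its coefficients alternate, and we may take the first one positive. Adding the remaining powers, with small coefficients of the required signs, leaves $m$ positive zeros. Now apply (2).
\end{proof}

\begin{remark}\label{notax}
Without taxes the coefficients in \eqref{P} are far from arbitrary. With $\sigma_i=(\beta_{i2}/\beta_{i1})^{1/\gamma}$, market clearing in the untaxed CRRA economy reads
\[
\sum_i\frac{e_{i2}}{q+\sigma_i}=q^{\alpha-1}\sum_i\sigma_ie_{i1}\frac{q}{q+\sigma_i}.
\]
For $1<\gamma\leq2$ the left side decreases in $q$ and the right side increases, so equilibrium is unique for every $c$. We claim no novelty for this observation. It shows that, for $\frac c{c-1}<\gamma\leq2$, the multiplicity in Theorem \ref{main3} is entirely due to taxation.
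\end{remark}

\subsection{The Toda--Walsh cubic under taxation}

Toda and Walsh \cite{towa17} gave an untaxed economy with $\gamma=3$ and three equilibria. As shown in \cite{lm}, its equilibrium equation is the cubic $2-7q+7q^2-2q^3=0$ in the variable $q=p^{1/3}$. With three consumers and a single budget, the same cubic appears already at $\gamma=2$, in our variable $q=\sqrt p$.

Let $U_i=-1/x_{i1}-\beta_i/x_{i2}$, with $(\beta_1,\beta_2,\beta_3)=(\frac{121}2,1,\frac2{121})$. Consumer $1$ owns one unit of good $2$ and pays a tax at rate $1$ on good $1$. Consumer $3$ owns one unit of good $1$ and pays a tax at rate $1$ on good $2$. Consumer $2$ pays no tax, receives all the revenue and, for the moment, owns nothing. The demands for good $1$ are
\[
x_{11}=\frac1{q(2q+11)},\qquad x_{21}=\frac1{q+1}\Big(\frac1{2q+11}+\frac q{11q+2}\Big),\qquad x_{31}=\frac{11q}{11q+2}.
\]
Hence excess demand equals
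\[
\frac{2-7q+7q^2-2q^3}{q(q+1)(2q+11)(11q+2)},
\]
and the equilibrium prices are $p=\frac14,\,1,\,4$. The three zeros are simple, so they persist when consumer $2$ is given a small positive endowment, as our standing assumptions require. By Remark \ref{notax}, repealing the two taxes leaves exactly one equilibrium.

\end{document}
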